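# THE CONJUGATE DECOMPOSITION FROM A BEST RAY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Han and Mangasarian proved that if a real $n\times n$ matrix $A$ is positive definite on a closed convex cone $K$, then every vector of $\mathbb R^n$ splits into two parts, one in $K$ and one in the conjugate cone, that are conjugate with respect to $A+A^T$. The splitting is unique if $A$ is positive definite on the linear hull of $K$. We give a shorter proof of this theorem by maximizing a quotient that is constant along rays. No growth estimate or truncation is needed, conjugacy is a choice of scale, and one differentiation completes the existence proof. We also obtain their characterization of positive definite matrices directly from a separating hyperplane, without any decomposition.

---

Throughout, $K\subseteq\mathbb R^n$ is a nonempty closed convex cone and $A$ is a real $n\times n$ matrix, not necessarily symmetric. Write

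$$\langle u,v\rangle:=u^T(A+A^T)v .$$

This symmetric bilinear form may be indefinite or degenerate. The *conjugate cone* of $K$ is

$$K_A:=\{y\mid \langle y,k\rangle\le 0\ \text{ for all } k\in K\},$$

and a *conjugate decomposition* of a vector $a$ is a representation

$$a=x+y,\qquad x\in K,\qquad y\in K_A,\qquad \langle x,y\rangle=0 .$$

We call $A$ *positive definite on* a set if $u^TAu>0$, or equivalently $\langle u,u\rangle>0$, for every nonzero $u$ in that set.

When the form is an inner product, the decomposition is Moreau's [5]. Han and Mangasarian [3] showed that positive definiteness on $K$ is enough for existence. Their proof, the simplest earlier one that we know, minimizes $(x-a)^TA(x-a)$ over $K$. Since $K$ is in general unbounded, it must first show that this function grows at infinity. We avoid that step by seeking the ray of $K$ that makes the smallest "angle" with $a$. The rays already form a compact set, and the freedom to move along the chosen ray can be used to make $x$ and $y$ conjugate.

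The ingredients have precedents. For an inner product, the relation between the best ray and the projection onto a cone is treated by Bauschke, Bui and Wang [1], who take Moreau's theorem as given. For a covariance matrix and the nonnegative orthant, differentiating the quotient below and rescaling is a classical device of portfolio selection [2, 4]. The choice of scale is the one associated with Nehari [6]. Our observation is that this calculation uses positivity only on $K$, and so proves the full theorem from first principles.

**Theorem 1** ([3, Theorem 1]) *Suppose that $A$ is positive definite on the closed convex cone $K$. Then every $a\in\mathbb R^n$ has a conjugate decomposition. It has exactly one if $A$ is positive definite on the linear hull of $K$.*

**Proof** (Existence) If $a\in K_A$, take $x=0$ and $y=a$. Otherwise the continuous function

$$\varphi(u):=\frac{\langle a,u\rangle}{\sqrt{\langle u,u\rangle}},\qquad u\in K\setminus\{0\},$$

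is positive somewhere. It is constant along rays, so a maximizer $v$ on the compact set of Euclidean unit vectors of $K$ is a global maximizer, and $\langle a,v\rangle>0$. Put

$$x:=\frac{\langle a,v\rangle}{\langle v,v\rangle}\,v,\qquad y:=a-x .$$

Then $x\in K\setminus\{0\}$ also maximizes $\varphi$, and $\langle a,x\rangle=\langle x,x\rangle$, that is, $\langle x,y\rangle=0$. For $k\in K$ and small $t\ge0$ we have $x+tk\in K\setminus\{0\}$, so

$$0\ \ge\ \frac{d}{dt}\varphi(x+tk)\Big|_{t=0^+}
=\frac{\langle a,k\rangle\langle x,x\rangle-\langle a,x\rangle\langle x,k\rangle}{\langle x,x\rangle^{3/2}}
=\frac{\langle y,k\rangle}{\sqrt{\langle x,x\rangle}} .$$

Hence $y\in K_A$.

(Uniqueness) If $x+y$ and $x'+y'$ are conjugate decompositions of $a$, then $d:=x-x'=y'-y$ lies in the linear hull of $K$, and $\langle d,d\rangle=\langle x,y'\rangle+\langle x',y\rangle\le0$. Thus $d=0$. $\square$

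The uniqueness argument is the usual one, as in [3]. The saving is in the existence part, where three steps of [3] disappear:

1. the preliminary minimization that gives $\alpha>0$ with $u^TAu\ge\alpha\|u\|^2$ on $K$, where $\|\cdot\|$ is the Euclidean norm;
2. the truncated problem, and the growth estimate showing that its solutions solve the original problem;
3. the derivation of conjugacy from two opposite instances of the minimum principle.

They are replaced by the trivial case $a\in K_A$ and a rescaling. The only analysis left is one maximum over a compact set and one derivative in one variable. Both proofs select the same decompositions, since the least value of $\langle a-tu,a-tu\rangle$ over $t\ge0$ is $\langle a,a\rangle-\max\{\varphi(u),0\}^2$.

The chief use of Theorem 1 in [3] is a test for positive definiteness in terms of the polar cone

$$K^0:=\{z\mid z^Tk\le0\ \text{ for all }k\in K\}.$$

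This test can be proved without Theorem 1. We use the standard separation theorem [7, Theorem 3.4(b)]: if $C$ and $D$ are disjoint nonempty convex sets in a real locally convex space, with $C$ closed and $D$ compact, then some continuous linear functional $\ell$ satisfies $\sup_C\ell<\min_D\ell$. The remaining calculation is the familiar one behind the self-duality of the Lorentz cone.

**Theorem 2** ([3, Theorem 2]) *For any closed convex cone $K$, the following are equivalent:*

(a) *$A$ is positive definite on $\mathbb R^n$.*

(b) *$A$ is positive definite on $K$, the matrix $M:=A+A^T$ is invertible, and $z^TM^{-1}z\ge0$ for all $z\in K^0$.*

**Proof** If (a) holds, then $M$ and $M^{-1}$ are positive definite, which gives (b).

Suppose that (b) holds and (a) fails. Diagonalize $M$ by an invertible matrix $P$, so that

$$P^TMP=J:=\operatorname{diag}(I_p,-I_q),\qquad p\ge0,\quad q\ge1 .$$

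Fix a unit vector $e\in\mathbb R^q$ and consider the compact convex set

$$D:=\Big\{P\begin{pmatrix}u\\ e\end{pmatrix}\ \Big|\ u\in\mathbb R^p,\ \|u\|\le1\Big\}.$$

Its points $w$ are nonzero and satisfy $w^TMw=\|u\|^2-1\le0$, so $D$ does not meet $K$. Choose $z$ with $\sup_{k\in K}z^Tk<\min_{w\in D}z^Tw$. Because $K$ is a cone, this finite supremum is $0$, and so $z\in K^0$. Writing $P^Tz=(r,s)\in\mathbb R^p\times\mathbb R^q$, we get

$$0<\min_{\|u\|\le1}(r^Tu+s^Te)=s^Te-\|r\|\le\|s\|-\|r\| .$$

Since $M^{-1}=PJP^T$, it follows that $z^TM^{-1}z=\|r\|^2-\|s\|^2<0$, contrary to (b). $\square$

The remaining results of [3] are special cases, which we collect in one statement.

**Corollary 3** ([3, Corollaries 3–6]) *Theorem 2 remains true with $K^0$ replaced by $K$ whenever $-K^0\subseteq K$. This applies to $K=\{x\mid Bx\le0\}$ if $BB^T$ has nonnegative entries, and in particular to the nonnegative orthant. If $K$ is a subspace, $K^0$ may be replaced by $K^\perp$.*

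**Proof** Condition (a) implies each modified form of (b). Conversely, if $-K^0\subseteq K$, a quadratic form that is nonnegative on $K$ is nonnegative on $K^0$, because it is even. For $K=\{x\mid Bx\le0\}$, Farkas' lemma states that $K^0=\{B^Tu\mid u\ge0\}$, and the hypothesis on $B$ gives $B(-B^Tu)\le0$ for $u\ge0$. The orthant is the case $B=-I$. For a subspace, $K^0=K^\perp$. $\square$

The independence of the two proofs matters in infinite dimensions. The proof of Theorem 2 applies to a bounded operator $A$ on a real Hilbert space, provided $M$ is assumed to have a bounded inverse. Take $P=|M|^{-1/2}$, replace $\mathbb R^p$ and $\mathbb R^q$ by the positive and negative spectral subspaces of $M$, and separate in the weak topology, in which $D$ is compact and $K$ is closed.

Theorem 1 fails in that setting if positive definiteness keeps its pointwise meaning. On $\ell^2\times\ell^2$ let $A=\operatorname{diag}(I,-I)$ and $K=\{(u,Tu)\mid u\in\ell^2\}$, where $(Tu)_j=\sqrt{1-1/j}\,u_j$ for $j\ge1$. On $K$ the quadratic form of $A$ equals $\sum_j u_j^2/j$, which is positive for $u\ne0$, and $K_A=\{(Ts,s)\mid s\in\ell^2\}$. A decomposition of $(w,0)$ would require $(I-T^2)u=w$. For $w_j=1/j$ this forces $u_j=1$ for every $j$, which is impossible in $\ell^2$.
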